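# HOW OFTEN DOES A MISSPECIFIED MODEL HAVE A PSEUDO-TRUE DENSITY?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A misspecified nonparametric model need not contain a density closest to the truth in the Kullback–Leibler sense. We study the size of the set of truths for which this happens, for models on $[0,1]$ with uniformly bounded log-densities and for continuous positive truths. The set is always meagre. More strongly, after a generic exponential tilt, a twice continuously differentiable one-parameter family of truths meets it at a set of parameters of Hausdorff dimension zero. This fails for two-parameter families. We also construct a prior, satisfying the summability condition of De Blasi and Walker, for which the set contains every Hölder truth and almost every draw from any logistic Gaussian law with full support. For all those Hölder truths and almost all those draws, the predictive distribution almost surely has no weak limit.

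*Key words and phrases:* Baire category, Gaussian measure, Kullback–Leibler projection, misspecified model, posterior convergence.

## 1. Introduction

This paper is about the existence of the target of a misspecified posterior. Data are drawn from a density $f_0$ that need not belong to the support $\mathcal F$ of the prior $\Pi$. Since Berk (1966), the posterior has been expected to approach the set $\mathcal F_1$ of pseudo-true densities, the members of $\mathcal F$ with least Kullback–Leibler divergence from $f_0$. Kleijn and van der Vaart (2006) and Ramamoorthi, Sriram, and Martin (2015) assume that such a density exists. De Blasi and Walker (2013) and Mildner (2026) allow it not to exist, and obtain concentration on sets of near-minimizers.

De Blasi and Walker introduce the set $C_\Pi$ of truths for which $\mathcal F_1$ is empty. They observe that it is hard to determine, and propose looking for priors for which it is empty. We ask instead how large $C_\Pi$ can be. If it were always negligible, existence of a pseudo-true density would be a harmless assumption.

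We consider continuous positive truths and models with uniformly bounded log-densities, so that neither tails nor spikes play a part. The answer has three parts.

1. For every such model, $C_\Pi$ is meagre. Moreover, any smooth one-parameter family of truths can be given a common, arbitrarily small, exponential tilt after which all members, outside a set of Hausdorff dimension zero, have a unique pseudo-true density. Under the De Blasi–Walker summability condition the posterior converges to it.

2. One parameter is the limit. There are a model and a two-parameter exponential family such that, after any small tilt, almost every member lies in $C_\Pi$.

3. For one fixed summable prior, $C_\Pi$ contains every Hölder truth and almost every member of every regular family with four or more parameters. It therefore has probability one under every logistic Gaussian law with full support. The predictive distribution then fails to converge even weakly.

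The last failure is not due to a tie between minimizers, as in Berk (1966). Nor is it due to a posterior that stays on poorly fitting densities, as in Grünwald and Langford (2007). Measure and category here play the opposite roles to those in the theorems of Doob (1949) and Freedman (1965), although the settings differ.

The closest earlier work is in Banach space geometry. Stechkin (1963) proved that a generic point of a Hilbert space has a unique nearest point in a given closed set. Our Corollary 1 is the analogue of that theorem and of generic Fréchet differentiability of convex functions (Asplund (1968)). Following Preiss and Tišer (1995), Matoušek and Matoušková (1999) showed that the points of Fréchet differentiability can be null for every nondegenerate Gaussian measure, and Duda (2004) did the same for points having a nearest point. The volume estimate in Section 4.1 adapts their idea of attaching orthogonal directions to a dense sequence of centres. Lindenstrauss and Preiss (2003) obtain differentiability almost everywhere on typical $C^1$ surfaces, whose points may be moved separately. We know of no counterpart there of the threshold between one and two parameters under a common perturbation, which is the content of Theorems 1 and 4.

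Section 2 sets out the notation and two lemmas, and Section 3 contains the main results. The two priors are constructed in Section 4. Section 5 is a discussion, and the lemmas are proved in the Appendix.

## 2. Notation and Preliminary Results

Densities are taken with respect to Lebesgue measure on $[0,1]$. We write $H$ for the Hellinger distance, $D(f,g)=\int f\log(f/g)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Truths belong to the space $\mathcal C$ of continuous, strictly positive densities. This space is complete and separable under the uniform distance between logarithms. The *tilt* of $p\in\mathcal C$ by $h\in C[0,1]$ is $p^h=pe^h/\int pe^h$.

Let $\Pi$ be a prior with Hellinger support $\mathcal F$, a closed set. We call $\Pi$ *bounded* if, for some $B\ge1$, $|\log f|\le B$ for all $f\in\mathcal F$. We call it *summable* if, for all $\alpha,\epsilon>0$, $\mathcal F$ is covered by Borel sets $B_j$ of Hellinger diameter at most $\epsilon$ with

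$$\sum_{j\ge1}\Pi(B_j)^\alpha<\infty. \tag{2.1}$$

This is condition (3.10) of De Blasi and Walker (2013), in the form in which they use and verify it.

The observations $X_1,X_2,\dots$ are independent with density $f_0\in\mathcal C$ and distribution $F_0$. The posterior is $\Pi_n(df)\propto R_n(f)\Pi(df)$, where $R_n(f)=\prod_{i\le n}(f/f_0)(X_i)$, and the predictive density is $\int f\,\Pi_n(df)$. Put

$$\delta_1=\inf_{f\in\mathcal F}D(f_0,f),\qquad \mathcal F_1=\{f\in\mathcal F:D(f_0,f)=\delta_1\},\qquad C_\Pi=\{f_0\in\mathcal C:\mathcal F_1=\emptyset\}.$$

Suppose $\Pi$ is bounded and let $K=\{\log f:f\in\mathcal F\}$. The $L^2$ distance on $K$ is equivalent to $H$ on $\mathcal F$, and $K$ is closed in $L^2$. For $x\in L^2$ define

$$\Lambda(x)=\sup_{w\in K}\langle x,w\rangle,\qquad \omega(x)=\inf_{\eta>0}\operatorname{diam}\{w\in K:\Lambda(x)-\langle x,w\rangle\le\eta\}.$$

Then $D(f_0,f)-\delta_1=\Lambda(f_0)-\langle f_0,\log f\rangle$. The function $\omega$ is unchanged when $x$ is multiplied by a positive constant. It is upper semicontinuous, because $\Lambda(x)-\langle x,w\rangle$ is Lipschitz in $x$ uniformly in $w$. The set

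$$G_\Pi=\{f_0\in\mathcal C:\omega(f_0)=0\}$$

consists of the truths for which every minimizing sequence converges.

Let $\bar K$ be the weak closure of $K$ in $L^2$. It is weakly compact and metrizable.

**Lemma 1.** *Let $\Pi$ be bounded and $g\in\bar K$. Then $\int e^g\le1$. If equality holds, then $g\in K$, and every sequence in $K$ that converges weakly to $g$ converges in norm.*

**Lemma 2.** *Let $\Pi$ be bounded and summable, and let $f_0\in\mathcal C$. The following hold $F_0^\infty$-a.s.*

*(i) $\Pi_n\{f:D(f_0,f)>\delta_1+\eta\}\to0$ for every $\eta>0$.*

*(ii) If $f_0\in G_\Pi$, then $\mathcal F_1$ is a single density $f_1$, and $\Pi_n\{f:H(f,f_1)>\epsilon\}\to0$ for every $\epsilon>0$.*

*(iii) If $f_0\in C_\Pi$, then $\Pi_n(A)\to0$ for every Hellinger-compact set $A$.*

**Remark 1.** In (ii) it is not enough that $\mathcal F_1$ be non-empty. Let $r_k$ be the Rademacher functions and give mass $2^{-k}$ to $1+a_kr_k$, where $a_1=1/2$ and $a_k=1/2+e^{-k^2}$ for $k\ge2$. These densities are uniformly separated, and for $f_0=1$ the first is the only pseudo-true one. With $k=\lceil\log n\rceil$, the log posterior odds of the $k$th against the first equal

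$$\tfrac12(\log3)\sum_{i\le n}(r_k-r_1)(X_i)+O(\log n),$$

which is positive with probability tending to $1/2$. So Corollary 1 of De Blasi and Walker (2013) needs a further hypothesis. Its proof identifies Kuratowski and Hausdorff convergence, which can differ without compactness. We use only the argument of their Theorem 1.

## 3. Main Results

We begin with what holds for all bounded priors.

**Theorem 1.** *Let $\Pi$ be bounded. Let $p_t\in\mathcal C$, $0\le t\le1$, be such that $t\mapsto p_t$ is twice continuously differentiable as a map into $C[0,1]$. Then, for all $h$ in a dense $G_\delta$ subset of $C[0,1]$, the set $\{t:p_t^h\notin G_\Pi\}$ has Hausdorff dimension zero.*

**Proof.** We work with $u=e^h$, which ranges over the positive continuous functions. For $0<\epsilon\le1$, put

$$Z_\epsilon(u)=\{t:\omega(p_tu)\ge2\epsilon\}.$$

Let $\mathcal U_\epsilon$ be the set of $u$ for which $Z_\epsilon(u)$ is covered by finitely many open intervals $I$ with $\sum|I|^\epsilon<\epsilon$. This set is open, by upper semicontinuity of $\omega$ and compactness of $[0,1]\setminus\bigcup I$. If $u\in\bigcap_m\mathcal U_{1/m}$, then every $Z_\epsilon(u)$ has dimension zero, and so does $\bigcup_mZ_{1/m}(u)$. By Baire's theorem it suffices to show that $\mathcal U_\epsilon$ is dense.

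Fix a positive continuous $u_0$ and $0<r<\min u_0$. We select a point near $u_0$ by quadratic penalization, as in smooth variational principles (Borwein and Preiss (1987)). Define on $L^2$

$$\Phi(u)=\int_0^1\Lambda(p_tu)\,dt .$$

Then $|\Phi(u)-\Phi(u')|\le L\int|u-u'|$, where $L=B\sup_t\|p_t\|_\infty$. With $M=L/r$, the functional

$$v\mapsto\Phi(u_0+v)-M\|v\|^2$$

is continuous and bounded above on $L^2$, and it does not decrease when $v$ is truncated at $\pm r$. Given $\rho\in(0,1/2)$, there is therefore a continuous $v$ with $\|v\|_\infty\le r$ at which the functional is within $\rho^2$ of its supremum over $L^2$. Put $u=u_0+v$. For every finitely valued random element $z$ of $L^2$ with mean zero,

$$\mathbb E\,\Phi(u+z)-\Phi(u)\le M\,\mathbb E\|z\|^2+\rho^2. \tag{3.1}$$

Let $t_1,\dots,t_k$ be points of $Z_\epsilon(u)\cap[\rho,1-\rho]$ at mutual distances at least $2\rho$, and let $I_i=(t_i-\rho,t_i+\rho)$. We bound $k$ independently of $\rho$.

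Write $\ell_w(t)=\langle p_tu,w\rangle$ and $\lambda(t)=\sup_{w\in K}\ell_w(t)$. There is a constant $C_1$, not depending on $w$ or $\rho$, that bounds $|\ell_w'|$ and $|\ell_w''|$. Hence $\lambda(t)+C_1t^2/2$ is convex, and its second derivative is a measure $\nu$ on $(0,1)$ of mass at most $3C_1$. Since $t_i\in Z_\epsilon(u)$, we can choose $w_i^+,w_i^-\in K$ with

$$\|w_i^+-w_i^-\|\ge\epsilon,\qquad \lambda(t_i)-\ell_{w_i^\pm}(t_i)\le\rho^2 .$$

For $w=w_i^\pm$ and $0<s<\rho$, taking second differences gives

$$(\lambda-\ell_w)(t_i+s)+(\lambda-\ell_w)(t_i-s)\le\rho\,\nu(I_i)+(2+C_1)\rho^2 .$$

Integrate in $s$ and sum over $i$. The $I_i$ are disjoint and $k\le1/(2\rho)$, so

$$\sum_{i=1}^k\max_\pm\int_{I_i}(\lambda-\ell_{w_i^\pm})\,dt\le C_2\rho^2, \tag{3.2}$$

with $C_2$ independent of $\rho$.

Now let $\sigma_1,\dots,\sigma_k$ be independent fair signs, and put $z=\eta\sum_i\sigma_i(w_i^+-w_i^-)$ with $\eta>0$. Let $\mu=\min_{t,x}p_t(x)>0$. For $t\in I_i$, use $w_i^{\sigma_i}$ as a candidate in the supremum defining $\Lambda$. This gives

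$$\mathbb E\,\Lambda(p_t(u+z))\ge\tfrac12\{\ell_{w_i^+}(t)+\ell_{w_i^-}(t)\}+\frac\eta2\int p_t(w_i^+-w_i^-)^2,$$

and the last term is at least $\eta\mu\epsilon^2/2$. For all other $t$, Jensen's inequality gives $\mathbb E\,\Lambda(p_t(u+z))\ge\lambda(t)$. Also $\mathbb E\|z\|^2\le4B^2k\eta^2$. Combining these bounds with (3.1) and (3.2),

$$k\,(\rho\eta\mu\epsilon^2-4MB^2\eta^2)\le(C_2+1)\rho^2 .$$

The choice $\eta=\rho\mu\epsilon^2/(8MB^2)$ yields

$$k\le k_0:=\frac{16MB^2(C_2+1)}{\mu^2\epsilon^4}.$$

Taking the collection $t_1,\dots,t_k$ maximal, we cover $Z_\epsilon(u)$ by at most $k_0+2$ open intervals of length $4\rho$. As $k_0$ does not depend on $\rho$, we have $u\in\mathcal U_\epsilon$ for small $\rho$. Since $\|u-u_0\|_\infty\le r$, density follows. ∎

**Corollary 1.** *If $\Pi$ is bounded, then $G_\Pi$ is a dense $G_\delta$ subset of $\mathcal C$, and $C_\Pi$ is meagre. If $\Pi$ is also summable, then for a generic truth the posterior converges almost surely to a unique pseudo-true density.*

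**Proof.** Upper semicontinuity of $\omega$ makes $G_\Pi$ a $G_\delta$ set. Theorem 1, applied to constant families, makes it dense. It is disjoint from $C_\Pi$ because $K$ is complete. The last assertion is Lemma 2(ii). ∎

Suppose next that the truth is drawn from a *logistic Gaussian law*: $f_0=e^W/\int e^W$, where $W$ is a Gaussian random element of $C[0,1]$ with any mean. We say that the law has full support if the Cameron–Martin space of $W$ is dense in $C[0,1]$. The usual argument for uniqueness of a Gaussian maximizer (Phelps (1978), Kim and Pollard (1990)) leaves only two possibilities.

**Theorem 2.** *Let $\Pi$ be bounded, and let $f_0$ have a logistic Gaussian law with full support. With probability one, $\langle f_0,\cdot\rangle$ has a unique maximizer $g_1$ on $\bar K$, and either*

*(a) $\int e^{g_1}=1$ and $f_0\in G_\Pi$, or*

*(b) $\int e^{g_1}<1$ and $f_0\in C_\Pi$.*

*If $\Pi$ is summable, then in both cases the posterior distribution of $\log f$ concentrates almost surely on every weak neighbourhood of $g_1$.*

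**Proof.** For $h\ne0$ in the Cameron–Martin space, write $W=W'+\xi h$, where $\xi$ is a nondegenerate normal variable independent of $W'$. The function $s\mapsto\Lambda(e^{W'+sh})$ is locally Lipschitz, so it is almost surely differentiable at $s=\xi$.

If $g\in\bar K$ is a maximizer, then $s\mapsto\langle e^{W'+sh},g\rangle$ touches this function from below at $\xi$. Thus all maximizers give the same value of $\int e^Whg$. Letting $h$ run through a countable uniformly dense set proves uniqueness.

By weak compactness, every maximizing sequence in $K$ converges weakly to $g_1$. The remaining assertions follow from Lemma 1 and Lemma 2(i). ∎

Corollary 1 might suggest that case (b) has probability zero. It can have probability one, under all these laws at once. Call a family $p_t\in\mathcal C$, indexed by an open subset of $\mathbb R^d$, *regular* if $t\mapsto p_t$ is three times continuously differentiable into $C[0,1]$ and its Fisher information is everywhere nonsingular.

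**Theorem 3.** *Let $\mathcal S\subset\mathcal C$ be $\sigma$-compact, for instance the set of Hölder continuous members of $\mathcal C$. There are a bounded summable prior $\Pi$ and a Borel set $N\subset C_\Pi$ with the following properties.*

*(i) For every $f_0\in N$, the predictive distribution has no weak limit, $F_0^\infty$-a.s.*

*(ii) $\mathcal S\subset N$.*

*(iii) In every regular family with $d\ge4$ parameters, $p_t\in N$ for Lebesgue almost every $t$.*

*(iv) $N$ has probability one under every logistic Gaussian law with full support.*

The proof is in Section 4.1. A category argument of the kind behind Le Cam and Schwartz (1960) then shows that data cannot settle whether a pseudo-true density exists.

**Corollary 2.** *For the prior of Theorem 3, no sequence of tests has rejection probability tending to $0$ at every $f_0\in G_\Pi$ and to $1$ at every $f_0\in C_\Pi$.*

**Proof.** Suppose there were such tests. Rejection probabilities are continuous in $f_0$, so the set on which they are at most $1/2$ for all $n\ge m$ is closed. As $m$ varies these sets cover $G_\Pi$, and by Corollary 1 one of them has an interior point. This is impossible, since $C_\Pi$ is dense by Theorem 3(iv). ∎

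Our last result shows that Theorem 1 does not extend to two parameters, even with "dimension zero" weakened to "not of full measure".

**Theorem 4.** *There are a bounded summable prior $\Pi$ and a regular exponential family $p_t$, $t\in(-1,1)^2$, such that, for every $h\in C[0,1]$ with $\|h\|_\infty\le1$, $p_t^h\in C_\Pi$ for Lebesgue almost every $t$.*

The proof is in Section 4.2.

## 4. Examples

Both priors are products over disjoint Borel sets $J_1,J_2,\dots$ of positive measure, called *blocks*. Each block has a countable list of *patterns*. A pattern is a positive function on the block with average value one. We require that the logarithms of all patterns be bounded by one constant, and that within each block they be uniformly separated in $L^2$.

Let $\mathcal F$ consist of the densities that agree with some pattern on each block and equal one elsewhere. The prior chooses the patterns independently, giving pattern $i$ of block $k$ probability $\pi_{k,i}>0$, where $\sum_i\pi_{k,i}^\alpha<\infty$ for all $k$ and all $\alpha>0$.

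Separation makes $\mathcal F$ closed. Fixing the patterns of the first $l$ blocks partitions $\mathcal F$ into sets whose diameters tend to zero uniformly as $l\to\infty$. These sets have positive prior mass, and for them the sum in (2.1) is $\prod_{k\le l}\sum_i\pi_{k,i}^\alpha$. Hence $\Pi$ is bounded and summable, with support $\mathcal F$.

Since patterns can be changed one block at a time, $f_0\in C_\Pi$ as soon as, in some block $J$, no pattern maximizes $\int_Jf_0\log f$.

### 4.1. A prior with no pseudo-true density for almost every truth

Here we prove Theorem 3. Write $\mathcal S=\bigcup_k\mathcal S_k$ with $\mathcal S_k$ compact and increasing.

*Blocks.* Take points $(z_{k,0},\dots,z_{k,4})$, $k\ge1$, having every point of $[0,1]^5$ as a cluster point. Block $J_k$ is the union of five sets $E_{k,0},\dots,E_{k,4}$ of equal positive measure, with $E_{k,j}$ lying within $1/k$ of $z_{k,j}$. All these sets can be made disjoint: choose successively disjoint compact nowhere dense sets of positive measure, and shrink those of each block to equal measure. We drop the index $k$ when the block is fixed.

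*Patterns.* For $m\ge1$, let $\Theta_m$ be a $2^{-m}$-net of the probability simplex in $\mathbb R^5$, with $O(16^m)$ points. Let $j(m)\in\{0,1\}$ be the parity of $m$. To each pair $(m,\theta)$ with $\theta\in\Theta_m$, attach a function $e_{m,\theta}$ that takes the values $\pm1$ on $E_{j(m)}$, vanishes elsewhere, and has integral zero. We take these functions mutually orthogonal, and such that

$$c_{m,\theta}:=\frac{\langle f_0,e_{m,\theta}\rangle}{F_0(J)}\quad\text{satisfies}\quad 10|c_{m,\theta}|\le4^{-m}\quad\text{for all }f_0\in\mathcal S_k. \tag{4.1}$$

It suffices to use distinct, sufficiently late members of Rademacher sequences on $E_0$ and $E_1$, since these tend to zero weakly, uniformly on compact sets.

The patterns of *stage* $m$ are indexed by $\theta\in\Theta_m$ and a sign. On $E_j$ they are given by

$$\log f=v_j\pm a\,e_{m,\theta},\qquad v_j=\theta_j-\tfrac12|\theta|^2-1-4^{-m}.$$

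Here $a=a(m,\theta)>0$ is fixed by the normalization

$$\sum_{j=0}^4e^{v_j}+e^{v_{j(m)}}(\cosh a-1)=5 .$$

As $-7/4\le v_j\le-1/2$, we have $2\le a\le5$ and $|\log f|\le7$. By orthogonality, the logarithms of distinct patterns are at least $2|E_0|^{1/2}$ apart.

Put $n_m=2^{3^m}$, and give each pattern of stage $m$ prior mass proportional to $\exp(-n_m^{2/3})$. All positive powers of these masses are summable.

*The set $N$.* Let $y_j=F_0(E_j)/F_0(J)$. For the pattern $(m,\theta,\pm)$,

$$\frac1{F_0(J)}\int_Jf_0\log f=\tfrac12|y|^2-1-\Delta,\qquad \Delta=\tfrac12|y-\theta|^2+4^{-m}\mp a\,c_{m,\theta}.$$

Let $N_k$ be the closed set of truths for which, in block $k$,

$$10|c_{m,\theta}|\le|y-\theta|^2+4^{-m}\quad\text{for all }m\text{ and all }\theta\in\Theta_m, \tag{4.2}$$

and let $N=\bigcup_kN_k$. Property (ii) follows from (4.1).

Let $f_0\in N_k$. By (4.2), every pattern of stage $m$ has $\Delta\ge\frac12 4^{-m}$. Choosing $\theta$ within $2^{-m}$ of $y$, and the favourable sign, gives a pattern $i_m$ of stage $m$ with $\Delta\le\frac32 4^{-m}$. So the infimum of $\Delta$ is zero and is not attained. Hence $N\subset C_\Pi$.

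*Proof of (i).* Fix $f_0\in N_k$. The likelihood and prior factorize over blocks, so the posterior of the pattern in block $k$ depends only on the observations in $J=J_k$. Take $n=n_m$.

Every pattern of an earlier stage has $\Delta\ge2\cdot4^{-m}$. Its log-likelihood ratio against $i_m$ therefore has mean at most $-\frac12nF_0(J)4^{-m}$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $m$, each of these $O(16^m)$ log-ratios is within $n^{2/3}$ of its mean. The posterior odds of all earlier stages against $i_m$ are then at most

$$O(16^m)\exp\{2n^{2/3}-\tfrac12nF_0(J)4^{-m}\}\to0 .$$

Since $n_{m+1}^{2/3}=n^2$, the odds of all later stages against $i_m$ are, for large $m$, at most

$$\exp\{-n^2/2+14n+n^{2/3}\}\to0.$$

Thus the posterior probability of stage $m$ at time $n_m$ tends to one almost surely.

A pattern of odd stage has average at most $e^{-1/2}<1$ on $E_0$. A pattern of even stage has average at least $5-4e^{-1/2}>2$ there. So the predictive probability of $E_0$ does not converge. The predictive densities are bounded by $e^7$, and for such densities weak convergence implies convergence on every Borel set. This proves (i).

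*Proof of (iii).* By Fubini's theorem we may assume $d=4$. Fix a parameter $t_0$. The four scores at $t_0$ are linearly independent and have mean zero, so they are linearly independent modulo constants. There are therefore points $z_0,\dots,z_4$ such that

$$t\mapsto\big(\log\{p_t(z_j)/p_t(z_0)\}\big)_{1\le j\le4}$$

has nonsingular derivative at $t_0$. It follows that $y^\infty(t)=\big(p_t(z_j)/\sum_lp_t(z_l)\big)_{0\le j\le4}$ has injective derivative at $t_0$.

Let $k\to\infty$ along a subsequence on which $z_{k,j}\to z_j$ for all $j$. For $t$ in a compact neighbourhood of $t_0$, the functions $p_t$ and their $t$-derivatives up to order three are equicontinuous on $[0,1]$. The vector $y^k(t)$ of block $k$ under $p_t$ therefore converges to $y^\infty(t)$, together with its first derivatives, uniformly on that neighbourhood. Consequently there are a closed ball $U$ centred at $t_0$ and $c>0$ such that, for large $k$ in the subsequence,

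$$|y^k(t)-y^k(t')|\ge c|t-t'|,\qquad t,t'\in U. \tag{4.3}$$

Let $c^*_{m,\theta}$ be the supremum of $|c_{m,\theta}|$ over the truths $p_t$, $t\in U$. The $p_t$ are bounded below. Sobolev's inequality in dimension four, followed by Bessel's inequality, gives

$$\begin{aligned}\sum_{m,\theta}(c^*_{m,\theta})^2&\le C\sum_{|\beta|\le3}\int_U\sum_{m,\theta}\frac{\langle\partial_t^\beta p_t,e_{m,\theta}\rangle^2}{|E_{k,0}|^2}\,dt\\&\le C\sum_{|\beta|\le3}\int_U\sum_{j=0}^1\big(\operatorname{osc}_{E_{k,j}}\partial_t^\beta p_t\big)^2dt .\end{aligned} \tag{4.4}$$

Here $C$ does not depend on $k$, and we have used that each $e_{m,\theta}$ has integral zero. By equicontinuity, (4.4) tends to zero as $k\to\infty$.

If $t\in U$ and $p_t\notin N_k$, then $|y^k(t)-\theta|^2<10c^*_{m,\theta}$ for some $(m,\theta)$. By (4.3), the set of $t\in U$ satisfying this for a given pair has diameter $O(\sqrt{c^*_{m,\theta}})$, and so volume $O((c^*_{m,\theta})^2)$. By (4.4), the volume of $\{t\in U:p_t\notin N_k\}$ tends to zero along the subsequence. Hence $p_t\in N$ for almost every $t\in U$. Countably many such balls cover the parameter set.

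*Proof of (iv).* Choose $h_1,\dots,h_4$ orthonormal in the Cameron–Martin space and linearly independent modulo constants. Then $W=W'+\sum_l\xi_lh_l$, where $\xi$ is a standard normal vector independent of $W'$. Given $W'$, the truth belongs to a regular four-parameter exponential family and its parameter has a density. Now apply (iii). ∎

### 4.2. A two-parameter family that no small tilt repairs

In Section 4.1, a pattern whose oscillation gains an amount $\eta$ from the truth can be optimal on a set of parameters of diameter about $\sqrt\eta$. Bessel's inequality controls $\sum\eta^2$, which is why four parameters were needed. With two parameters we must control $\sum\eta$.

We do this by building new oscillations around averages of old ones, at a small cost. If many patterns gain from the truth, then a new pattern inherits their average gain. The following lemma shows that the new oscillations stay separated.

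Fix $\tau\in(0,1]$. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and let $S_i\subset\{1,\dots,i-1\}$ for each $i$. Define recursively $g_i=0$ and $b_i=0$ if $S_i$ is empty, and otherwise

$$g_i=\frac1{|S_i|}\sum_{l\in S_i}s_l,\qquad b_i=\frac1{|S_i|}\Big(\tau+\sum_{l\in S_i}b_l\Big). \tag{4.5}$$

In both cases put $s_i=\operatorname{sign}(g_i-U_i)$. Each $s_i$ takes the values $\pm1$ and has mean zero. The $d_i=s_i-g_i$ are martingale differences, with $\|d_i\|^2=1-\|g_i\|^2$ in $L^2$ of the underlying probability space.

**Lemma 3.** *For any choice of the sets $S_i$, and every $i$, $\|g_i\|^2\le2b_i/\tau$.*

We now prove Theorem 4.

*The family and the blocks.* Let $(T_1,T_2)$ be continuous on $[0,1]$, and equal to $(0,0)$ on $[0,1/5]$, to $(1,0)$ on $[2/5,3/5]$, and to $(0,1)$ on $[4/5,1]$. Put $p_t\propto\exp(t_1T_1+t_2T_2)$.

Block $k$ consists of six intervals of equal length,

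$$E_1\subset[2/5,3/5],\qquad E_2\subset[4/5,1],\qquad E_0,E_3,E_+,E_-\subset[0,1/(5k)],$$

with all intervals of all blocks disjoint. Block $k$ uses a value $\tau=\tau_k$, and each of $1,1/2,1/3,\dots$ is used by infinitely many blocks.

*Patterns.* Let $Y$ be the compact set of probability vectors $q=(q_1,q_2,q_3)$ with $|\log(q_j/q_3)|\le3$ for $j=1,2$. Let $Y_0$ be a countable dense subset of $Y$. Choose a sequence $(S_i,q^i)$, with $S_i\subset\{1,\dots,i-1\}$ and $q^i\in Y_0$, in which every pair consisting of a finite set of positive integers and a point of $Y_0$ occurs infinitely often.

Realize the $U_i$ on $E_0$ with normalized Lebesgue measure. Norms and inner products refer to this space for the rest of the section. Call $i$ *admissible* if $b_i\le\tau/4$. Each admissible $i$ defines the pattern

$$f=\frac{e^{s_i}}{\cosh1}\ \text{ on }E_0,\qquad f=3q^i_j\ \text{ on }E_j\ (j=1,2,3),\qquad f=1\pm(\tfrac12+b_i)\ \text{ on }E_\pm .$$

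These patterns have average one and uniformly bounded logarithms. They are separated, because for $l<i$ with $i$ admissible, Lemma 3 gives $\|s_i-s_l\|^2\ge\|d_i\|^2\ge1/2$.

*The criterion.* Fix $h$ with $\|h\|_\infty\le1$, and let $P_t$ have density $p_t^h$. Write $1+\zeta$ for the conditional density of $P_t$ on $E_0$, and put $\gamma_\pm=P_t(E_\pm)/P_t(E_0)$. Neither $\zeta$ nor $\gamma_\pm$ depends on $t$. By continuity of $h$ at zero, $\|\zeta\|\to0$ and $\gamma_\pm\to1$ as $k\to\infty$.

Let $y(t)$ be the vector of conditional probabilities of $E_1,E_2,E_3$ given their union. For $j=1,2$, $\log(y_j/y_3)$ equals $t_j$ plus a constant in $[-2,2]$. So $y(t)\in Y$, and $|y(t)-y(t')|\ge c|t-t'|$ for an absolute constant $c>0$.

Up to a term that does not depend on $i$, the value of $P_t(E_0)^{-1}\int_Jp_t^h\log f$ at pattern $i$ is

$$\langle\zeta,s_i\rangle-\phi(b_i)-\Gamma_t(q^i), \tag{4.6}$$

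where

$$\phi(b)=-\gamma_+\log(1+\tfrac23b)-\gamma_-\log(1-2b),$$

$$\Gamma_t(q)=\frac{P_t(E_1\cup E_2\cup E_3)}{P_t(E_0)}\sum_{j=1}^3y_j(t)\log\frac{y_j(t)}{q_j}\ \ge\ \frac{e^{-2}}2\,|y(t)-q|^2 .$$

The last bound uses Pinsker's inequality. The function $\phi$ is convex and $\phi(0)=0$.

Fix a value of $\tau$, and take a block using it for which $k$ is so large that

$$\|\zeta\|\le\tau/8,\qquad 1\le\phi'\le4\ \text{ on }[0,1/4].$$

With $i$ running over the admissible indices, put

$$\Psi=\sup_i\{\langle\zeta,g_i\rangle-\phi(b_i)\},\qquad \eta_i=\{\langle\zeta,s_i\rangle-\phi(b_i)-\Psi\}_+ .$$

The indices with $S_i=\emptyset$ show that $\Psi\ge0$.

The quantities $g_i$ and $b_i$ depend only on $S_i$, every pair $(S,q)$ recurs infinitely often, and $\langle\zeta,d_i\rangle\to0$. Also $\inf_{Y_0}\Gamma_t=0$. Hence the supremum of (4.6) is at least $\Psi$ for every $t$. Pattern $i$ can therefore be a maximizer only if $\Gamma_t(q^i)\le\eta_i$. The set of such $t$ has area at most $C\eta_i$, for an absolute constant $C$.

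*Summing the areas.* We claim that

$$\sum_i\eta_i\le4\tau. \tag{4.7}$$

Let $S$ be a finite set of admissible indices with $\eta_i>0$. For $i\in S$ we have $\eta_i+b_i\le\eta_i+\phi(b_i)\le\|\zeta\|\le\tau/8$. If $|S|\le8$, this gives $\sum_S\eta_i\le\tau$.

If $|S|>8$, take $j$ with $S_j=S$. By (4.5), $b_j\le\tau/4$, so $j$ is admissible. Convexity of $\phi$ and the bound $\phi'\le4$ give

$$\begin{aligned}\Psi\ge\langle\zeta,g_j\rangle-\phi(b_j)&\ge\frac1{|S|}\sum_{i\in S}\{\langle\zeta,s_i\rangle-\phi(b_i)\}-\frac{4\tau}{|S|}\\&=\Psi+\frac1{|S|}\Big(\sum_{i\in S}\eta_i-4\tau\Big).\end{aligned}$$

This proves (4.7).

If $p_t^h\notin C_\Pi$, then this block has a maximizing pattern. The set of such $t$ thus has outer measure at most $4C\tau$. Since $\tau$ can be taken arbitrarily small, the set is null. ∎

## 5. Discussion

For bounded priors and continuous positive truths, existence of a pseudo-true density is a generic property, but it need not hold almost everywhere. A generic common tilt secures it for almost every member of a smooth one-parameter family, while no small tilt need do so for two parameters. Replacing Gaussian laws by some other law on $\mathcal C$ does not help. Every Borel probability on $\mathcal C$ is carried by a $\sigma$-compact set, and so is covered by Theorem 3(ii) for a suitable prior.

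Theorem 2 says what replaces the pseudo-true density for almost every Gaussian truth. The posterior log-density still has a weak limit, but its exponential may have mass less than one. The missing mass is carried by ever finer oscillations. In Section 4.1 the Kullback–Leibler criterion does not determine where that mass goes, and this is why the predictive distribution does not settle.

The priors of Section 4 were designed for the purpose, and their densities are discontinuous. We do not claim that priors in common use behave in this way. Theorems 1 and 2 do not cover unbounded log-densities. Finally, Theorem 4 concerns one two-parameter family and its tilts, whereas Theorem 3 concerns all regular families with at least four parameters. We do not know whether a single prior can have $p_t\in C_\Pi$ almost everywhere in all regular families with two or three parameters.

## Appendix

**Proof of Lemma 1.** Let $w_j\in K$ converge weakly to $g$, so that $|g|\le B$. Since $\int e^{w_j}=1$, Taylor's formula gives

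$$1-\int e^g=\lim_j\int\{e^{w_j}-e^g-e^g(w_j-g)\}\ge\tfrac12e^{-B}\limsup_j\|w_j-g\|^2 .$$

Both assertions follow, as $K$ is closed. ∎

**Proof of Lemma 2.** For (i) we follow Walker (2004) and De Blasi and Walker (2013, Theorem 1). Consider the convex set of densities with $|\log f|\le B$. On this set $D(f_0,\cdot)$ is Lipschitz for the $L^1$ distance, and there is a constant $C$ such that

$$\int f_0(f/f_0)^\alpha\le\exp\{-\alpha D(f_0,f)+C\alpha^2\},\qquad0<\alpha\le1 .$$

Fix $\eta>0$ and $\alpha\le1$ with $C\alpha\le\eta$. Partition $A=\{f\in\mathcal F:D(f_0,f)>\delta_1+5\eta\}$ into Borel sets $A_j$ with $\sum_j\Pi(A_j)^\alpha<\infty$. Take their diameters so small that every mixture of members of one $A_j$ has divergence at least $\delta_1+4\eta$.

Let $L_{n,j}=\int_{A_j}R_n\,d\Pi$. When $\Pi(A_j)>0$, the ratio $L_{n+1,j}/L_{n,j}$ is such a mixture divided by $f_0$, evaluated at $X_{n+1}$. Therefore

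$$\mathbb E\Big(\int_AR_n\,d\Pi\Big)^\alpha\le\sum_j\mathbb EL_{n,j}^\alpha\le e^{-n\alpha(\delta_1+3\eta)}\sum_j\Pi(A_j)^\alpha .$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $\int_AR_n\,d\Pi\le e^{-n(\delta_1+2\eta)}$ for all large $n$.

The set $\{f\in\mathcal F:D(f_0,f)<\delta_1+\eta\}$ is non-empty and relatively open, so it has positive prior mass. Jensen's inequality on this set and the strong law give

$$\liminf_n n^{-1}\log\int R_n\,d\Pi\ge-\delta_1-\eta\quad\text{a.s.}$$

This proves (i).

If $f_0\in G_\Pi$, the non-empty closed sets $\{f\in\mathcal F:D(f_0,f)\le\delta_1+\eta\}$ have diameters tending to zero with $\eta$. By completeness they shrink to one density, and (ii) follows from (i).

If $f_0\in C_\Pi$, the minimum of $D(f_0,\cdot)$ on any non-empty compact subset of $\mathcal F$ exceeds $\delta_1$, and (iii) follows from (i). ∎

**Proof of Lemma 3.** For a square-integrable $\zeta$, put $V_l=\langle\zeta,g_l\rangle-b_l$ and $c_l=\langle\zeta,d_l\rangle$. If $S_j$ is empty, then $V_j=0$. Otherwise (4.5) gives

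$$\sum_{l\in S_j}(V_l+c_l-V_j)=\tau. \tag{A.1}$$

Suppose $V_i>0$ and let $0\le v<V_i$. Let $j\le i$ be the first index with $V_j>v$. Then $S_j$ is non-empty, and $V_l\le v$ for every $l\in S_j$. By (A.1),

$$\tau\le\sum_{l<i}(V_l+c_l-v)_+\,\mathbf 1\{V_l\le v\}.$$

Integrate over $v\in[0,V_i)$. The $l$th term contributes at most $c_l^2/2$. The $d_l$ are orthogonal with norms at most one, so Bessel's inequality gives

$$\tau V_i\le\tfrac12\sum_{l<i}c_l^2\le\tfrac12\|\zeta\|^2 .$$

This also holds trivially when $V_i\le0$. Taking $\zeta=\tau g_i$ yields $\tau^2\|g_i\|^2-\tau b_i\le\tau^2\|g_i\|^2/2$, which is the assertion. ∎

## References

Asplund, E. (1968). Fréchet differentiability of convex functions. *Acta Math.* **121**, 31–47.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37**, 51–58.

Borwein, J. M. and Preiss, D. (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Amer. Math. Soc.* **303**, 517–527.

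De Blasi, P. and Walker, S. G. (2013). Bayesian asymptotics with misspecified models. *Statist. Sinica* **23**, 169–187.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, Paris.

Duda, J. (2004). On the size of the set of points where the metric projection exists. *Israel J. Math.* **140**, 271–283.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36**, 454–456.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* **66**, 119–149.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18**, 191–219.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.* **34**, 837–877.

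Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* **31**, 140–150.

Lindenstrauss, J. and Preiss, D. (2003). On Fréchet differentiability of Lipschitz maps between Banach spaces. *Ann. of Math.* **157**, 257–288.

Matoušek, J. and Matoušková, E. (1999). A highly non-smooth norm on Hilbert space. *Israel J. Math.* **112**, 1–27.

Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

Phelps, R. R. (1978). Gaussian null sets and differentiability of Lipschitz map on Banach spaces. *Pacific J. Math.* **77**, 523–531.

Preiss, D. and Tišer, J. (1995). Two unexpected examples concerning differentiability of Lipschitz functions on Banach spaces. In *Geometric Aspects of Functional Analysis*, 219–238. Birkhäuser, Basel.

Ramamoorthi, R. V., Sriram, K. and Martin, R. (2015). On posterior concentration in misspecified models. *Bayesian Anal.* **10**, 759–789.

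Stechkin, S. B. (1963). Approximation properties of sets in normed linear spaces. *Rev. Math. Pures Appl.* **8**, 5–18.

Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.
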